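# Data selection for cautious suboptimization: From retained batches to sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cautious suboptimization bounds the minimum of an unknown function using the worst case over all parameters consistent with noisy data. Online, each batch of measurements adds an ellipsoid to a growing intersection. This paper determines how much accuracy is lost if only $m$ of $t$ batches may be used. We assume that the function has $k$ linear parameters and grows quadratically around its minimizer, that each batch has full rank, and that the noise density lies between positive constants on a known ellipsoid. For fixed $m<k$, the best bound exceeds the true minimum by an amount of exact order $(t^m\log^{m-1}t)^{-2/(k+m)}$ in probability. If batches are selected in one pass with a bounded buffer, the optimal order is $t^{-2m/(k+m)}$, and an explicit rule attains it when $t$ is known. With $m=k$ this rule reaches order $1/t$, which the full data set cannot improve. The loss is specific to discarding data: for known $t$, merging batches into one ellipsoid also gives order $1/t$.

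## I. Introduction

A guaranteed bound on an unknown cost is most useful when it is cheap to evaluate and to check. The online method of Eising and Cortés [1] produces such bounds from repeated local measurements, and they converge to the true minimum under uniform noise. However, step $t$ involves an intersection of $t$ ellipsoids. The conclusions of [1] ask for relaxations that avoid this intersection, and for the sample efficiency of the method. The simplest relaxation keeps a few batches and discards the rest. We study its cost in a *one-shot* setting, where the selection is made in hindsight, and in an *online* setting, where a discarded batch cannot be recovered.

*Literature review:* Cautious optimization was developed in [1], [2] within the informativity framework [3]. The size of the set of consistent parameters is a classical subject [4], with recent finite-sample bounds in [5], [6]. Intersections of $t$ random translates of a ball are known to have scale $1/t$ [7]. These results use all the data. Bounded-complexity methods either merge constraints into an ellipsoid [8] or select among them [9]. The closest recent work on selection is [10], which proves convergence for an online rule whose number of selections is not fixed in advance.

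A Helly-type argument shows that $k$ well-chosen constraints determine the value of a convex program in $k$ variables, see [11]. For fewer constraints, core-set theory gives worst-case errors for enclosing balls [12]. For $t$ uniform points in the unit ball of $\mathbb R^d$, the radius certified by the best pair of points has deficit of order $t^{-4/(d+3)}$ [13], while the radius certified by all points has deficit of order $1/t$ [14]. These are geometric analogues of the two ends of the range studied here. We know of no earlier sharp rates for the intermediate budgets, or for their one-pass counterparts.

*Statement of contributions:* We work in fixed dimension, under the growth, rank and noise assumptions of Section II, and allow adaptively chosen measurement locations. We show that the best bound from $m<k$ batches has gap of order $(t^m\log^{m-1}t)^{-2/(k+m)}$. No one-pass rule with a bounded buffer can improve on $t^{-2m/(k+m)}$, even if it knows the true function. For a known horizon, we attain this order with $m$ batches and one auxiliary parameter vector. Thus selecting online costs exactly the logarithmic factor, and the intersection in [1] can be cut down to $k$ new batches, but no fewer, without losing its rate. Finally, for a known horizon, we show that one weighted ellipsoid also preserves this rate.

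## II. Problem statement

Throughout, $\|\cdot\|$ is the Euclidean norm and $[t]:=\{1,\dots,t\}$. Let $b:\mathbb R^n\to\mathbb R^k$ be a known, locally Lipschitz vector of basis functions. Write $\phi^\gamma(z):=\gamma^\top b(z)$, and let $\hat\phi=\phi^{\hat\gamma}$ be the unknown function. Given offsets $\mathcal F=\{f_1,\dots,f_T\}$, define
$$\Phi(z):=[\,b(z+f_1)\ \cdots\ b(z+f_T)\,].$$

In round $i$ we choose a center $z_i$ in a set $\mathcal S$ and observe the *batch*
$$Y_i=\hat\gamma^\top\Phi(z_i)+W_i,\qquad W_i^\top\in\mathcal W .$$
Here $\mathcal W=\{v\in\mathbb R^T:\|L(v-\bar v)\|\le1\}$ is known and $L$ is invertible. This is the noise model of [1] with nonempty interior. The parameters consistent with batch $i$ form the set
$$\Gamma_i:=\{\gamma: Y_i^\top-\Phi(z_i)^\top\gamma\in\mathcal W\}.$$
Let $\mathcal H_i$ be the history after round $i$, including any internal randomization. The center $z_i$ may be any $\mathcal H_{i-1}$-measurable point of $\mathcal S$.

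**Assumption 1 (Function and measurements).** The set $\mathcal S$ is compact, and $\Phi(z)$ has full row rank on $\mathcal S$. There are $\hat z\in\mathcal S$ and $\mu>0$ such that $u:=b(\hat z)\ne0$ and
$$\hat\phi(z)\ge\hat\phi(\hat z)+\mu\|z-\hat z\|^2\quad\text{for all }z\in\mathcal S.$$
A compact convex set $\Gamma_0$ with $\hat\gamma$ in its interior is known.

**Assumption 2 (Noise distribution).** Given $\mathcal H_{i-1}$, the vector $W_i^\top$ has a density on $\mathcal W$ that lies between two fixed positive constants.

Both assumptions are in force throughout. The second includes the uniform noise of [1]. The set $\Gamma_0$ may come from an initial batch, on which we then condition, and it is not counted in any budget.

Let $\phi^+(z;\Gamma):=\sup_{\gamma\in\Gamma}\phi^\gamma(z)$. For a set $I$ of rounds, put $\Gamma_I:=\Gamma_0\cap\bigcap_{i\in I}\Gamma_i$ and define the *gaps*
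$$G(I):=\min_{z\in\mathcal S}\phi^+(z;\Gamma_I)-\hat\phi(\hat z),\qquad G_m(I):=\min_{J\subseteq I,\ |J|\le m}G(J).$$
In the terminology of [1], $G(I)\le\varepsilon$ means that the batches in $I$, together with $\Gamma_0$, are informative for $(\hat\phi(\hat z)+\varepsilon)$-suboptimization on $\mathcal S$.

A *one-pass rule with buffer $M$* is a sequence of $\mathcal H_i$-measurable sets with
$$I_0=\emptyset,\qquad I_i\subseteq I_{i-1}\cup\{i\},\qquad |I_i|\le M.$$
Its decisions may depend on the entire history, but only retained batches enter the bound.

**Problem 1 (Cautious optimization with few batches).** For fixed $m$:

(a) (One-shot selection) determine the order of $G_m([t])$;

(b) (Online selection) determine the best order of $G_m(I_t)$ over one-pass rules with a fixed buffer.

Positive constants $c,C$ may change from line to line. They may depend on the problem data, including $\hat\gamma$, and on $m$ and $M$. They do not depend on $t$, $\varepsilon$, or the rules for choosing centers and batches. The same holds for the threshold implicit in "small $\varepsilon$".

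## III. One-shot selection of batches

This section addresses Problem 1(a). We express the gap through two features of each batch, describe their distribution, and then count the useful selections.

### A. Slacks and normals

Let $A_i:=L\Phi(z_i)^\top$. By compactness, the singular values of all these matrices lie in a known interval $[a,\bar a]$ with $a>0$. Define the residual, *slack* and *normal* of batch $i$ at $\gamma$ by
$$w_i(\gamma):=L(Y_i^\top-\Phi(z_i)^\top\gamma-\bar v),\quad s_i(\gamma):=1-\|w_i(\gamma)\|^2,\quad g_i(\gamma):=-A_i^\top w_i(\gamma).$$
Then $\Gamma_i=\{\gamma:s_i(\gamma)\ge0\}$ and
$$s_i(\gamma+x)=s_i(\gamma)-2g_i(\gamma)^\top x-\|A_ix\|^2. \tag{1}$$
We omit the argument when $\gamma=\hat\gamma$.

Let $h_i$ have the direction of $g_i$ and the length of the orthogonal projection of $w_i$ onto $\operatorname{im}A_i$. Thus $\|h_i\|\le1$, and $g_i$ equals $h_i$ times a factor in $[a,\bar a]$.

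The first result is a form of weak duality.

**Lemma III.1 (Bounds from weights).** Let $\lambda_i\ge0$ for $i\in I$, with $\Lambda:=\sum_i\lambda_i>0$. The ellipsoid $E:=\{\gamma':\sum_i\lambda_is_i(\gamma')\ge0\}$ contains $\Gamma_I$, and for all $\gamma$ and $z$,
$$\phi^+(z;E)\le\phi^\gamma(z)+\frac12\sum_i\lambda_is_i(\gamma)+\frac{\|b(z)-\sum_i\lambda_ig_i(\gamma)\|^2}{2a^2\Lambda}.$$

*Proof.* The inclusion is immediate. Put $r=b(z)-\sum_i\lambda_ig_i(\gamma)$. If $\gamma+x\in E$, then (1) gives
$$b(z)^\top x\le\tfrac12\sum_i\lambda_is_i(\gamma)-\tfrac12a^2\Lambda\|x\|^2+r^\top x .$$
Maximize the right side over $x$. ∎

For a converse, define
$$R_\delta(I):=\min\Big\{\operatorname{dist}\Big(\sum_{i\in I}p_ih_i,\ \mathbb Ru\Big):\ p\in[0,1]^I,\ \max_ip_i=1,\ p_is_i\le\delta^2\ \ \forall i\Big\},$$
with value $+\infty$ if no weights are admissible.

**Lemma III.2 (Necessary conditions for a small gap).** Let $\varepsilon$ be small and $G(I)\le\varepsilon$. Then $I\ne\emptyset$ and $\min_{i\in I}s_i\le C\varepsilon$, with $C$ independent of $|I|$. If also $|I|\le m$, then $R_\delta(I)\le\delta$ for $\delta=C_1\sqrt\varepsilon$, where $C_1$ is a constant.

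*Proof.* Let $z$ attain $G(I)$ and put $u'=b(z)$. Since $\hat\gamma\in\Gamma_I$,
$$\hat\phi(z)-\hat\phi(\hat z)\le\varepsilon,\qquad u'^\top x\le\varepsilon\ \text{ whenever }\hat\gamma+x\in\Gamma_I. \tag{2}$$
Quadratic growth gives $\|u'-u\|\le C\sqrt\varepsilon$, so $\|u'\|\ge\|u\|/2$. The set $\Gamma_0$ contains a ball of radius $\varrho>0$ around $\hat\gamma$. Hence (2) excludes $I=\emptyset$ for small $\varepsilon$.

Let $P$ be the orthogonal projection onto $u'^\perp$, and let $p$ range over probability vectors on $I$. The minimax theorem gives
$$\omega:=\min_p\Big\{\sum_ip_is_i+\bar a^{-2}\Big\|P\sum_ip_ig_i\Big\|^2\Big\}=\max_{x\perp u'}\min_i\{s_i-2g_i^\top x-\bar a^2\|x\|^2\}.$$
We have $0\le\omega\le1$, because $s_i+\bar a^{-2}\|g_i\|^2\le1$. Take a maximizer $x$ and set $x'=x+\frac{\omega}{3\bar a}\frac{u'}{\|u'\|}$. For every $i\in I$,
$$\|A_ix'\|^2+2g_i^\top x'\le s_i-\omega+\omega^2/9+2\omega/3\le s_i.$$
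So $\hat\gamma+x'\in\Gamma_i$, which also gives $\|x'\|\le2/a$. By convexity, $\hat\gamma+\min\{1,a\varrho/2\}\,x'\in\Gamma_I$. Now (2) yields $\omega\le C\varepsilon$, and $\min_is_i\le\omega$.

The minimizing $p$ satisfies $p_is_i\le C\varepsilon$. Since $\|\sum_ip_ig_i\|\le\bar a$ and $\|u'-u\|\le C\sqrt\varepsilon$, it also satisfies $\operatorname{dist}(\sum_ip_ig_i,\mathbb Ru)\le C\sqrt\varepsilon$. Write $p_ig_i=p_i'h_i$ with $ap_i\le p_i'\le\bar ap_i$, and divide by $\max_ip_i'\ge a/m$. ∎

### B. Distribution of a batch

Let $w$ be uniform in the unit ball of $\mathbb R^T$. Let $\nu$ be the law of $(h,s)$, where $h$ consists of the first $k$ coordinates of $w$ and $s=1-\|w\|^2$. Comparison with this fixed law takes care of the adaptive choice of centers.

**Lemma III.3 (Probability estimates).**

1. Given $\mathcal H_{i-1}$, the law of $(h_i,s_i)$ lies between $c\nu$ and $C\nu$.
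2. Let $1\le j\le k$ and let $V\subseteq\mathbb R^k$ be a subspace of dimension at most $j$. For all $\sigma,\theta>0$,
$$\nu\big(s\le\sigma,\ \operatorname{dist}(h,V)\le\theta\big)\le C\sigma\theta^{k-j}.$$
3. Let $0<\sigma\le1/2$. Let $\gamma$ and a cone $\mathcal C$ be determined by $\mathcal H_{i-1}$. If $\|\gamma-\hat\gamma\|\le\sigma/(4\bar a)$ and $\mathcal C$ covers a fraction $\psi$ of the unit sphere, then
$$\mathbb P\big(s_i(\gamma)\le\sigma,\ \|g_i(\gamma)\|\ge a/2,\ g_i(\gamma)\in\mathcal C\ \big|\ \mathcal H_{i-1}\big)\ge c\sigma\psi.$$

*Proof.* Write $A_i=-US$, where $U$ has orthonormal columns and $S$ is symmetric with spectrum in $[a,\bar a]$. For a residual $w$, the normal is $S\xi$ with $\xi=U^\top w$. If the law of $w$ is rotation invariant, the direction of $\xi$ is uniform and independent of $(\|\xi\|,\|w\|)$. The direction of $S\xi$ then has density
$$v\mapsto(\det S)^{-1}\|S^{-1}v\|^{-k}\in[(a/\bar a)^k,(\bar a/a)^k]$$
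relative to the uniform law on the sphere. With Assumption 2, this proves 1.

For 2, we may assume $\dim V=j$. The bound $\nu(s\le\sigma)\le C\sigma$ settles the case $\theta>1/2$. Otherwise, split $w=(w',w'')$, where $w'$ holds the $k-j$ coordinates of $h$ orthogonal to $V$. The vector $w''$ has dimension at least one. For each $\|w'\|\le\theta$, the admissible $w''$ form a shell whose squared outer radius lies in $[3/4,1]$ and whose squared radii differ by at most $\sigma$. Its volume is at most $C\sigma$. Integrate over $w'$.

For 3, the residual $w_i(\gamma)=w_i-A_i(\gamma-\hat\gamma)$ has conditional density at least $c$ on the ball of radius $1-\sigma/4$ around the origin. This ball contains the shell $1-\sigma\le\|w\|^2\le1-\sigma/2$, of volume at least $c\sigma$. On at least a fixed fraction of the shell we have $\|\xi\|\ge1/2$, and hence $\|S\xi\|\ge a/2$. The density bound for the direction finishes the proof. ∎

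Lemma III.2 and a union bound now recover the familiar $1/t$ barrier.

**Corollary III.4 (Limit for the full data set).** For small $\varepsilon$ and all $t$, $\mathbb P(G([t])\le\varepsilon)\le Ct\varepsilon$.

### C. The best selection in hindsight

Informally, a gap of $\varepsilon$ requires $m$ slacks of order $\varepsilon$, and $m$ normals whose span passes within $\sqrt\varepsilon$ of $u$. This has probability about $\varepsilon^m\varepsilon^{(k-m)/2}$, and there are about $t^m$ selections. A batch with a small weight may have a larger slack, and this freedom contributes a logarithmic factor.

**Theorem III.5 (Sharp one-shot rate).** Under Assumptions 1 and 2, let $1\le m<k$ and
$$\varepsilon_t:=\big(t^m\log^{m-1}t\big)^{-2/(k+m)}.$$
There is a constant $C$ such that, for every choice of centers and every $x\ge1$,
$$\limsup_{t\to\infty}\mathbb P\big(G_m([t])\le\varepsilon_t/x\big)\le Cx^{-(k+m)/2}, \tag{3}$$
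$$\limsup_{t\to\infty}\mathbb P\big(G_m([t])>x\varepsilon_t\big)\le Cx^{-(k+m)/2}. \tag{4}$$

*Proof of (3).* Suppose $G_m([t])\le\varepsilon$, and let $\delta=C_1\sqrt\varepsilon$. Take weights from Lemma III.2 and order them decreasingly, so that $p_1=1$. Let $l\le m$ be the number of weights that are at least $\delta$, and let $i_1,\dots,i_l$ be their rounds. Choose powers of two with $q_j\le p_j<2q_j$, and set $q_{l+1}:=\delta$.

Let $V_j=\operatorname{span}(u,h_{i_1},\dots,h_{i_{j-1}})$. Then $p_j\operatorname{dist}(h_{i_j},V_j)\le\delta+\sum_{j'>j}p_{j'}\le2mq_{j+1}$. Therefore
$$s_{i_j}\le\frac{\delta^2}{q_j},\qquad\operatorname{dist}(h_{i_j},V_j)\le\frac{2mq_{j+1}}{q_j},\qquad j=1,\dots,l. \tag{5}$$

Fix the rounds and the $q_j$. By Lemma III.3.1 and successive conditioning, the joint law of these $l$ pairs is at most $C\nu^{\otimes l}$. Under this product law we may integrate in the order of the weights. Lemma III.3.2 bounds the probability of (5) by
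$$C\prod_{j=1}^l\frac{\delta^2}{q_j}\Big(\frac{q_{j+1}}{q_j}\Big)^{k-j}=C\delta^{2l}\,\frac{q_{l+1}^{k-l}}{q_1^k}=C\delta^{k+l}.$$
There are at most $t^l$ choices of rounds and $C\log^{l-1}(1/\delta)$ choices of the $q_j$. Summing over $l$, and using $y^l\le1+y^m$ for $y=t\delta\log(1/\delta)$, gives
$$\mathbb P(G_m([t])\le\varepsilon)\le C\delta^k+Ct^m\delta^{k+m}\log^{m-1}(1/\delta).$$
Taking $\varepsilon=\varepsilon_t/x$ proves (3).

*Proof of (4).* We extract an independent sample and apply the second moment method.

*Step 1: An independent sample.* Consider the rounds in which $\|h_i\|\ge1/2$, $s_i\le1/2$, and
$$g_i=\beta_i(u/\|u\|+y_i),\qquad\beta_i>0,\quad y_i\perp u,\quad\|y_i\|\le2.$$
In these rounds $c\le\beta_i\le C$. Under $\nu$, the direction of $h$ is uniform and independent of $(\|h\|,s)$. Moreover, $s$ has density at least $c$ on $[0,1/2]$, and given such an $s$, the event $\|h\|\ge1/2$ has probability at least $c$. By Lemma III.3.1, the conditional law of $(y_i,s_i)$, restricted to these rounds, therefore dominates $c$ times the uniform law on
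$$D:=\{y\perp u:\|y\|\le2\}\times[0,1/2].$$

By rejection sampling with auxiliary randomness, we can mark rounds so that the marks are independent with a fixed positive probability and the marked pairs are independent and uniform on $D$. With probability tending to one, the first $t$ rounds contain $m$ groups of $K=\lfloor ct\rfloor$ marked pairs. It thus suffices to consider $m$ independent uniform samples of size $K$.

*Step 2: Good tuples.* Put $\delta^2=x\varepsilon_t$, $\alpha=1/(4km)$, and $Q=[\delta^\alpha,1/(2m)]^{m-1}$. Fix orthonormal vectors $e_2,\dots,e_m$ in $u^\perp$. Take one pair $(y_j,s_j)$ from each group. Call this tuple *good* if, for some $(p_2,\dots,p_m)\in Q$ and $p_1=1$,
$$\|y_j-e_j\|\le\tfrac1{2m}\ \ (j\ge2),\qquad p_js_j\le\delta^2\ \ (j\ge1),\qquad\Big\|\sum_jp_jy_j\Big\|\le\delta. \tag{6}$$
For $m=1$, we treat $Q$ as a single point of measure one.

For a good tuple, apply Lemma III.1 at $(\hat\gamma,\hat z)$ with $\lambda_j=\|u\|p_j/(\beta_j\sum_lp_l)$. We have $\Lambda\ge c$, $\sum_j\lambda_js_j\le C\delta^2$ and $\|u-\sum_j\lambda_jg_j\|\le C\delta$. So its gap is at most $C\delta^2$.

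Let $\pi$ be the probability that a tuple is good. The first condition in (6) implies $\|\sum_{j\ge2}p_jy_j\|\le1$. Hence, for fixed $p\in Q$ and small $\delta$, the probability of (6) is at least
$$c\,\delta^{k-1}\,\delta^2\prod_{j\ge2}(\delta^2/p_j).$$
The first condition also implies $\|\sum_{j\ge2}v_jy_j\|\ge\|v\|/2$ for all $v\in\mathbb R^{m-1}$. So, for a fixed tuple, the set of $p$ satisfying (6) has diameter at most $4\delta$ and volume at most $C\delta^{m-1}$. Integrating over $Q$ and using Fubini's theorem gives
$$\pi\ge c\,\delta^{k+m}\log^{m-1}(1/\delta).$$
The number $Z$ of good tuples thus satisfies $\mathbb EZ=K^m\pi\ge cx^{(k+m)/2}$ for large $t$.

*Step 3: Overlapping tuples.* Fix the values of $m-l$ entries of a tuple, where $1\le l\le m-1$. For the tuple to be good, each of the $l$ free slacks must be at most $\delta^{2-\alpha}$. Cover $Q$ by $C\delta^{-(m-1)}$ cubes of side $\delta$. For each cube, given the other vectors, one free $y_j$ must lie in a ball of radius $C\delta^{1-\alpha}$. The conditional probability of being good is therefore at most
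$$\pi_l:=C\delta^{(2-\alpha)l+(1-\alpha)(k-1)-(m-1)}\le C\delta^{2l+k-m-1/(2m)}.$$
Our choice of $\delta$ gives $K\delta^2\le C_x\delta^{-(k-m)/m}$, where $C_x$ may depend on $x$. Since $m<k$,
$$K^l\pi_l\le C_x\delta^{(k-m)(m-l)/m-1/(2m)}\le C_x\delta^{1/(2m)}\to0.$$
Disjoint tuples are independent, so
$$\operatorname{Var}Z\le\mathbb EZ\Big(1+\sum_{l=1}^{m-1}\binom ml K^l\pi_l\Big)=(1+o(1))\,\mathbb EZ.$$
Chebyshev's inequality gives $\limsup_t\mathbb P(Z=0)\le Cx^{-(k+m)/2}$. Rescaling $x$ by a constant proves (4). ∎

## IV. Online selection of batches

We now turn to Problem 1(b). The union bound above counts many partial selections at once, whereas a one-pass rule can carry only a bounded number of them.

Both bounds below use the same scales. For $m<k$ and $0<\delta<1$, define
$$\kappa:=\delta^{(k-m)/m},\qquad\rho_j:=\kappa^{j/(k-j)},\quad j=0,\dots,m. \tag{7}$$
These decrease from $\rho_0=1$ to $\rho_m=\delta$. For $m=k$, set $\kappa=\rho_j=1$. In both cases,
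$$\frac{\delta^2}{\rho_{j-1}}\Big(\frac{\rho_j}{\rho_{j-1}}\Big)^{k-j}=\delta^2\kappa=\delta^{(k+m)/m},\qquad j=1,\dots,m. \tag{8}$$

### A. A limit for all one-pass rules

**Theorem IV.1 (Online lower bound).** Under Assumptions 1 and 2, fix $1\le m\le k$ and $M\ge m$. For small $\varepsilon$ and all $t$, every one-pass rule with buffer $M$ satisfies
$$\mathbb P\big(G_m(I_t)\le\varepsilon\big)\le Ct\,\varepsilon^{(k+m)/(2m)}.$$

*Proof.* For $m=k$, use Corollary III.4. For $m<k$, take $\delta=C_1\sqrt\varepsilon$ in (7). For small $\varepsilon$ we have $\rho_j\le\rho_{j-1}/2$. Call a set $J$ *advanced* if $1\le|J|\le m$ and $R_\delta(J)\le\rho_{|J|}$. By Lemma III.2, $G_m(I_t)\le\varepsilon$ implies that $I_t$ contains an advanced set.

Let $i$ be the first round in which $I_i$ contains an advanced set $J$, and put $j=|J|$. Then $i\in J$, and $J':=J\setminus\{i\}\subseteq I_{i-1}$ is not advanced. Let $p$ attain $R_\delta(J)$.

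We claim that $p_i\ge\rho_{j-1}/2$. This is clear if $p_i=1$. Otherwise $J'$ is nonempty and the restriction of $p$ to $J'$ is admissible. Then $\rho_{j-1}<R_\delta(J')\le\rho_j+p_i$, which proves the claim. It follows that
$$s_i\le\frac{2\delta^2}{\rho_{j-1}},\qquad\operatorname{dist}\big(h_i,\operatorname{span}(u,h_l:l\in J')\big)\le\frac{2\rho_j}{\rho_{j-1}}.$$

Given $\mathcal H_{i-1}$, there are at most $2^M$ candidates for $J'$. By Lemma III.3 and (8), each satisfies these inequalities with conditional probability at most $C\delta^{(k+m)/m}$. Sum over $i\le t$. ∎

The proof also covers rules that know $\hat\gamma$. The obstacle is that the batches needed to certify the bound are rare.

### B. A rule that attains the limit

To recognize useful batches, we first estimate $\hat\gamma$ by successive projections, as in set-membership filtering [15]. Start from $\gamma^0\in\Gamma_0$, and let $\gamma^i$ be the Euclidean projection of $\gamma^{i-1}$ onto $\Gamma_0\cap\Gamma_i$. This retains no batches.

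**Lemma IV.2 (Accuracy of projections).** For all $K\ge1$, $\mathbb E\|\gamma^K-\hat\gamma\|^2\le C/K^2$.

*Proof.* Let $e=\gamma^{i-1}-\hat\gamma$ and $y=-A_ie$. Suppose that $w_i$ makes an angle of at most $\pi/3$ with $y$, and that $\|w_i\|\ge1-\|y\|/4$. Since $\|e\|\le\operatorname{diam}\Gamma_0$, this has conditional probability at least $c\|e\|$. On this event $\|w_i+y\|\ge1+\|y\|/4$, so $\operatorname{dist}(\gamma^{i-1},\Gamma_i)\ge a\|e\|/(4\bar a)$.

Projection onto a closed convex set containing $\hat\gamma$ lowers the squared error by at least the squared step length. By Jensen's inequality, $D_i:=\mathbb E\|\gamma^i-\hat\gamma\|^2$ satisfies $D_i\le D_{i-1}-cD_{i-1}^{3/2}$. Hence $D_i^{-1/2}\ge D_{i-1}^{-1/2}+c/2$ as long as $D_i>0$. ∎

Put $\bar\gamma:=\gamma^K$, and let $\bar z$ minimize $\phi^{\bar\gamma}$ on $\mathcal S$. The event
$$\mathcal E:=\{\|\bar\gamma-\hat\gamma\|\le\varepsilon/(4\bar a)\}$$
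fails with probability at most $C(K\varepsilon)^{-2}$. On $\mathcal E$, the functions $\phi^{\bar\gamma}$ and $\hat\phi$ differ by at most $C\varepsilon$ on $\mathcal S$. Together with quadratic growth, this gives, for small $\varepsilon$,
$$\phi^{\bar\gamma}(\bar z)\le\hat\phi(\hat z)+C\varepsilon,\qquad\|u\|/2\le\|b(\bar z)\|\le2\|u\|. \tag{9}$$

The selection rule takes a horizon $t$ and a tolerance $\varepsilon$ as inputs. It uses (7) with $\delta=\sqrt\varepsilon$, and has $m+1$ phases of length $K=\lfloor t/(m+1)\rfloor$. Phase $0$ computes $\bar\gamma$, $\bar z$ and $d_0:=b(\bar z)/\|b(\bar z)\|$. Phase $j=1,\dots,m$ proceeds as follows.

1. Put $\theta_j=\rho_j/\rho_{j-1}$. For $j<k$, let $Z_j$ be the set of vectors $\zeta$ orthogonal to $v_1,\dots,v_{j-1},d_{j-1}$ with $\theta_j/2\le\|\zeta\|\le\theta_j$. Let $Z_k=\{0\}$.
2. Retain the first batch of the phase with $s_i(\bar\gamma)\le\varepsilon/\rho_{j-1}$, $\|g_i(\bar\gamma)\|\ge a/2$, and $g_i(\bar\gamma)=\beta_jv_j$, where $\beta_j>0$ and
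$$v_j=d_{j-1}-\sum_{l<j}\alpha_{jl}v_l-\zeta_j,\qquad\alpha_{jl}\in[0,1],\quad\zeta_j\in Z_j. \tag{10}$$
3. If $j<k$, set $d_j:=\zeta_j/\|\zeta_j\|$.

If $b(\bar z)=0$ or a phase finds no batch, the rule stops. Testing (10) amounts to solving a linear system. All vectors involved are determined by $\bar\gamma$ and the retained batches.

**Theorem IV.3 (Optimal online selection).** Under Assumptions 1 and 2, let $1\le m\le k$. For small $\varepsilon$, all $t$, and every choice of centers, this rule retains at most $m$ batches and satisfies
$$\mathbb P\big(G(I_t)>C\varepsilon\big)\le C\big(t\,\varepsilon^{(k+m)/(2m)}\big)^{-2}.$$

*Proof.* We may assume $t\ge m+1$, and we work on $\mathcal E$.

The vectors $v_1,\dots,v_{j-1},d_{j-1}$ span a parallelepiped of $j$-dimensional volume one. Indeed, this holds for $j=1$. By (10), column operations turn $(v_1,\dots,v_j,d_j)$ into $(v_1,\dots,v_{j-1},d_{j-1},d_j)$, and $d_j$ is a unit vector orthogonal to the others. Also, (10) gives $\|v_j\|\le2^j$ by induction.

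Consider all vectors of the form (10), multiplied by scalars in $(0,1]$. They fill a set of volume $k^{-1}\operatorname{vol}_{k-j}(Z_j)\ge c\theta_j^{k-j}$ inside the ball of radius $2^k$. The accepted normals therefore cover a fraction at least $c\theta_j^{k-j}$ of the sphere.

The slack threshold $\varepsilon/\rho_{j-1}$ lies in $[\varepsilon,\sqrt\varepsilon]$. By Lemma III.3.3 and (8), each round of phase $j$ passes the test with conditional probability at least $c\varepsilon\kappa$. So the probability that $\mathcal E$ or some phase fails is at most
$$C(K\varepsilon)^{-2}+me^{-cK\varepsilon\kappa}\le C(t\varepsilon\kappa)^{-2}.$$

Suppose that all phases succeed. Put $\eta_j:=\prod_{l\le j}\|\zeta_l\|\le\rho_j$, with $\eta_0=1$. Iterating (10) gives
$$\Big\|d_0-\sum_{l=1}^mq_lv_l\Big\|=\eta_m\le\sqrt\varepsilon,\qquad q_l:=\eta_{l-1}+\sum_{j>l}\eta_{j-1}\alpha_{jl},$$
where $\eta_m=0$ if $m=k$. Here $0\le q_l\le m\rho_{l-1}$ and $q_1\ge1$. Furthermore, $\beta_l\ge a2^{-k-1}$, and $\beta_1\le2\bar a$ because $\|v_1\|\ge1$.

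Give the batch of phase $l$ the weight $\lambda_l=\|b(\bar z)\|q_l/\beta_l$. Then $\Lambda\ge c$ and $\lambda_l\le C\rho_{l-1}$, so each weighted slack is at most $C\varepsilon$. Lemma III.1 at $(\bar\gamma,\bar z)$ and (9) give $G(I_t)\le C\varepsilon$. ∎

Take $\varepsilon$ to be a constant multiple of $t^{-2m/(k+m)}$. Theorems IV.1 and IV.3 then show that this is the optimal one-pass order in probability. For $m=k$, they also show, with Corollary III.4, that $G([t])$ has exact order $1/t$. We can now determine how many batches a given accuracy requires.

**Corollary IV.4 (Smallest informative subset).** Under Assumptions 1 and 2, let $0<\vartheta<1$ with $\vartheta\ne2/(k+1)$. With probability tending to one, the smallest $I\subseteq[t]$ with $G(I)\le t^{-\vartheta}$ has exactly
$$\Big\lceil\frac{k\vartheta}{2-\vartheta}\Big\rceil$$
elements.

*Proof.* This number is the least $m$ with $2m/(k+m)\ge\vartheta$, and it lies in $[k]$. Smaller sets fail by (3), or by Lemma III.2 if they are empty. If $m=k$, Theorem IV.3 provides a suitable set. If $m<k$, (4) does so: either the inequality is strict, or $m\ge2$ and the logarithm gives $\varepsilon_t=o(t^{-\vartheta})$. ∎

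**Remark IV.5 (Local descent).** Suppose that $\mathcal S$ is convex. As in [1], suppose that $0\in\operatorname{int}\operatorname{conv}\mathcal F$ and that $\phi^\gamma$ is strictly convex for all $\gamma\in\Gamma_0$. Our results then apply to the centers
$$z_{i+1}=\operatorname*{arg\,min}_{z\in\mathcal S\cap(z_i+\operatorname{conv}\mathcal F)}\phi^+(z;\Gamma_{I_i}).$$
The rule above never removes a retained batch, so the resulting bounds are valid and nonincreasing at every step. Once the selection is complete, convexity shows that each step reduces the excess over $\min_{\mathcal S}\phi^+$ by a fixed factor. Thus $O(\log(1/\varepsilon))$ further steps bring the reported bound within $\varepsilon$ of that minimum.

### C. Merging instead of discarding

The lower bounds concern intersections of the original sets. They do not cover weighted sums of constraints, as used in [8]. The next result shows that this distinction matters. Its weights come from matching pursuit [16].

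**Theorem IV.6 (One merged ellipsoid).** Under Assumptions 1 and 2, for small $\varepsilon$ and given $t$, there is a procedure that stores only $\bar\gamma$, one quadratic function and counters, with the following property. With probability at least $1-C/(t\varepsilon)$, it outputs within $t$ rounds an ellipsoid $E\supseteq\Gamma_{[t]}$ and a point $\bar z\in\mathcal S$ such that
$$\phi^+(\bar z;E)\le\hat\phi(\hat z)+C\varepsilon.$$

*Proof.* We may assume $t\varepsilon\ge1$. Compute $\bar\gamma$ and $\bar z$ from the first $\lfloor t/2\rfloor$ rounds, and set $r_0=b(\bar z)$. At stage $j$, wait for a batch $i$ whose normal $g=g_i(\bar\gamma)$ and slack satisfy
$$s_i(\bar\gamma)\le(3/2)^{j-1}\varepsilon,\qquad\|g\|\ge a/2,\qquad\angle(g,r_{j-1})\le\pi/6.$$
Set $\lambda_j=g^\top r_{j-1}/\|g\|^2$ and $r_j=r_{j-1}-\lambda_jg$, and add $\lambda_js_i(\cdot)$ to the stored function. The residual $r_j$ can be recovered from the gradient of that function at $\bar\gamma$. Stop when $\|r_j\|\le\sqrt\varepsilon\|r_0\|$, and let $E$ be the set on which the stored function is nonnegative.

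Work on $\mathcal E$. Each stage at least halves the residual, so all slack thresholds lie in $[\varepsilon,\sqrt\varepsilon]$. By Lemma III.3.3, the expected total waiting time is at most $C\sum_j(2/3)^j/\varepsilon\le C/\varepsilon$. Markov's inequality and the bound on $\mathbb P(\mathcal E^c)$ give the stated probability.

Finally, $\lambda_1\ge c$ and $\lambda_j\le C2^{-j}$. The weighted slacks therefore sum to at most $C\varepsilon\sum_j(3/4)^j$. Apply Lemma III.1 and (9). ∎

Since $E$ is a single ellipsoid, the closed-form bounds and gradients of [1] apply to it.

## V. Example

Consider the example of [1], in which
$$\hat\phi(z)=1+z^\top z,\qquad b(z)=(1,\ z^\top,\ z^\top z)^\top,\qquad z\in\mathbb R^2.$$
The offsets are $(0,0),(1,0),(0,1),(-1,-1)$, and the noise is uniform on $WW^\top\le30$. Let $\mathcal S$ be a closed ball around the origin, and obtain $\Gamma_0$ from an initial batch. Assumptions 1 and 2 hold almost surely, with $k=T=4$. Our results give the following optimal orders of the gap in probability.

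| Batches used besides $\Gamma_0$ | One pass, known horizon | In hindsight |
|---|---|---|
| $1$ | $t^{-2/5}$ | $t^{-2/5}$ |
| $2$ | $t^{-2/3}$ | $t^{-2/3}(\log t)^{-1/3}$ |
| $3$ | $t^{-6/7}$ | $t^{-6/7}(\log t)^{-4/7}$ |
| $4$ or more | $t^{-1}$ | $t^{-1}$ |

Four selected batches thus match the order of the entire intersection, whereas no choice of centers and no selection of three batches can do so.

## VI. Conclusions

Under Assumptions 1 and 2, we have determined the cost of discarding data in cautious suboptimization. With $m\le k$ batches, the optimal exponent is $2m/(k+m)$, regardless of the batch length and the dimension of the decision variable. For $m<k$, hindsight improves on one-pass selection by exactly the factor $(\log t)^{2(m-1)/(k+m)}$. At a known horizon, the rate of the full intersection can be preserved either by retaining $k$ batches or by merging batches into one ellipsoid.

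Several questions remain. We have not tracked how the constants depend on $k$, and our constructions use the horizon. It would also be useful to find a limit law in Theorem III.5, and the corresponding rates for the two-sided uncertainty studied in [1].
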